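# An inverse-square threshold for rapid mixing of adsorbing staircase walks

Claude

*Autonomous unpublished manuscript*

## Abstract

A staircase walk is a path of $2n$ diagonal steps which starts and ends on the $x$-axis and never goes below it. Martin and Randall proved that the mountain/valley Markov chain mixes rapidly when every visit to the axis has weight $\lambda$. We also give every visit to height $h\ge1$ a weight $e^{-V(h)}$, and ask how slowly $V$ may decay.

For fixed $\lambda$ and $V(h)=O(h^{-2})$, the chain is still rapidly mixing. For each $0<\alpha<2$, we construct a fixed potential $0\le V(h)\le h^{-\alpha}$ whose mixing time, at every fixed $\lambda<2$, is $\exp\Theta(n^{(2-\alpha)/(2+\alpha)})$. This is the worst possible order at that rate of decay. For $V(h)=ah^{-\alpha}$ with $a>0$, we find the leading constant in the exponent at the worst $\lambda\in[1/n,n]$. The main new ingredient is a proof that, for any bounded potential, the chain mixes rapidly among the walks of any given height.

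## 1. Introduction

### 1.1. The model

Let $n\ge2$ and $N=2n$. A *staircase walk* is a sequence $\eta_0,\dots,\eta_N$ of nonnegative integers with $\eta_0=\eta_N=0$ and $|\eta_{x+1}-\eta_x|=1$. Its *height* is $\max_x\eta_x$. We write $\mathcal S$ for the set of these walks and $\mathcal S_H$ for those of height $H$.

A *wall* is a real function $V$ on the nonnegative integers. Put $\lambda_h=e^{-V(h)}$, and call $\lambda=\lambda_0$ the *contact weight*. The Gibbs measure $\pi$ is proportional to
$$w(\eta)=\prod_{x=0}^{N}\frac{\lambda_{\eta_x}}2 .$$
Let $\Lambda=\max_{i,j\le n}\lambda_i/\lambda_j$. This is bounded in $n$ for any fixed bounded wall.

When $V(h)=0$ for $h\ge1$, these are the adsorbing staircase walks of Martin and Randall [12]. They showed that the local mountain/valley chain mixes in polynomial time for every $\lambda$, although the model has a phase transition at $\lambda=2$. Caputo, Martinelli and Toninelli [1] improved the bound to $O(n^3\log n)$ steps by extending a coupling of Wilson [15]. Both arguments use the fact that the wall acts only at height zero.

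The chain is known to be exponentially slow in two related settings. Lacoin and Teixeira [9] lift the endpoints to a height of order $n$. Lacoin and Yang [10] pull the walk upward with a field of order $1/n$ acting at all heights. Neither result concerns a wall whose influence dies out with distance. The equilibrium theory of such walls is classical, and $h^{-2}$ is the marginal rate of decay there [3, 8]. We show that it is also the limit to which the theorem of Martin and Randall extends.

### 1.2. Our results

Say that $V$ has *decay* $(a,\alpha)$, where $a,\alpha>0$, if
$$|V(i)-V(j)|\le a\,i^{-\alpha}\qquad\text{for all }1\le i\le j.$$
This places no condition on $\lambda$. For $0<\alpha<2$ put
$$\gamma=\frac{2-\alpha}{2+\alpha}.$$
Let $T_{\rm rel}$ be the inverse spectral gap of the chain. For fixed $\lambda$ and any wall of decay $(a,\alpha)$, Theorem 5.4 gives
$$T_{\rm rel}=\begin{cases}O(n^{15})&\alpha>2,\\ O(n^{15+\sqrt{2a}})&\alpha=2,\\ \exp O(n^\gamma)&\alpha<2.\end{cases}$$
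The first line covers every wall of finite range, a class for which we know of no earlier polynomial bound. It also holds for bounded attractive walls of any range.

Our main results are lower bounds showing that the last two lines are essentially optimal.

1. For every $0<\alpha<2$ there is a wall of decay $(1,\alpha)$, independent of $n$, with $T_{\rm rel}=\exp\Theta(n^\gamma)$ at each fixed $\lambda<2$ (Theorem 6.1).
2. For $V(h)=ah^{-2}$ there are bounded contact weights $\lambda(n)$ with $T_{\rm rel}\ge n^{\sqrt{2a}-6}$ for large $n$ (Theorem 6.4).
3. For $V(h)=ah^{-\alpha}$ with $0<\alpha<2$, the maximum of $\log T_{\rm rel}$ over $\lambda\in[1/n,n]$ is asymptotic to $Kn^\gamma$, with $K$ explicit (Theorem 6.5). For instance, $K=\frac2{\sqrt3}(\pi a)^{2/3}$ when $\alpha=1$.

The matching bounds come from a criterion valid for every wall. Define
$$R(H)=\frac{\min\{\pi(\text{height}\le H),\ \pi(\text{height}>H)\}}{\pi(\mathcal S_H)},\qquad R=\max_{1\le H<n}R(H).$$
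Theorem 4.3 states that
$$R/2\le T_{\rm rel}\le Cn^{11}\Lambda^6R .$$
Thus a bounded wall mixes rapidly if and only if the distribution of the height has no superpolynomial bottleneck. We have not tried to optimize the fixed powers of $n$.

To prove the criterion we apply the decomposition theorem of [12], partitioning by height instead of by contacts. The difficulty is to show that the chain mixes on each $\mathcal S_H$, however many wells $V$ has. Given two walks of equal height, we exchange longer and longer segments between them until they have traded places. One application of the mountain climbing lemma makes the segments end at matching heights, and a second makes their lengths equal.

## 2. A Markov chain on $\mathcal S$

A walk has a *mountain* at $x$ if $\eta_{x\pm1}=\eta_x-1$, and a *valley* if $\eta_{x\pm1}=\eta_x+1$. An *inversion* at $x$ turns one into the other.

**One step of the Markov chain $P$, from $\eta$**

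1. Choose $x\in\{1,\dots,N-1\}$ uniformly.
2. If an inversion at $x$ produces a staircase walk $\eta'$, move to $\eta'$ with probability $\frac12\cdot\frac{w(\eta')}{w(\eta)+w(\eta')}$.
3. Otherwise stay at $\eta$.

This is the mountain/valley chain with heat bath probabilities. It is lazy, irreducible and reversible with respect to $\pi$. Every permitted inversion has probability at least $1/(4N\Lambda)$.

We will often move a pair of steps from one place to another. Let $\sigma$ be a staircase walk of length $N-2$ and height $H$. For $u=\sigma_i\pm1$ with $0\le u\le H$, define
$$\sigma^{i,u}=(\sigma_0,\dots,\sigma_i,\,u,\,\sigma_i,\dots,\sigma_{N-2})\in\mathcal S_H .$$
We call these walks the *extensions* of $\sigma$.

**Lemma 2.1** *The extensions of $\sigma$ are connected by inversions of the form $\sigma^{i,u}\to\sigma^{i,u'}$, and such an inversion determines $\sigma$. The weights of two extensions differ by a factor of at most $\Lambda^2$.*

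**Proof.** The two choices of $u$ differ by an inversion at $i+1$, and $\sigma^{i,\sigma_{i+1}}=\sigma^{i+1,\sigma_i}$. This gives connectivity. Deleting entries $i+1$ and $i+2$ recovers $\sigma$. Finally, $w(\sigma^{i,u})=w(\sigma)\lambda_u\lambda_{\sigma_i}/4$. ∎

Sliding a pair of steps along a path in this way is a familiar device; see, for example, [2].

## 3. Mixing machinery

For a lazy reversible chain, $\mathrm{Gap}$ is one minus the second largest eigenvalue, or $1$ if there is only one state. We put $T_{\rm rel}=1/\mathrm{Gap}$. Let $\tau$ be the time needed to come within total variation distance $1/4$ of $\pi$ from the worst start.

**Theorem 3.1** (see [11]) *We have $(T_{\rm rel}-1)\log2\le\tau\le\lceil T_{\rm rel}\log(4/\min\pi)\rceil$. Moreover, for every nonempty proper subset $A$ of the state space,*
$$T_{\rm rel}\ge\frac{\pi(A)\pi(A^c)}{\sum_{x\in A,\,y\notin A}\pi(x)P(x,y)} .$$

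For our chain $\min\pi\ge(2\Lambda)^{-N}$. Hence bounds on $T_{\rm rel}$ transfer to $\tau$ with a loss of $O(n\log 2\Lambda)$.

### 3.1. Canonical paths

**Theorem 3.2** [13] *For each ordered pair of distinct states $x,y$, choose a simple path of at most $L$ transitions from $x$ to $y$. Then*
$$T_{\rm rel}\le L\max_{(\omega,\omega')}\frac1{\pi(\omega)P(\omega,\omega')}\sum\pi(x)\pi(y),$$
*where the sum is over the pairs whose path uses the transition $(\omega,\omega')$.*

### 3.2. The decomposition method

Suppose the state space is partitioned into sets $A_i$. The *restriction* $P_i$ is the chain on $A_i$ which rejects moves out of $A_i$. The *projection* is
$$\bar P(i,j)=\frac1{\pi(A_i)}\sum_{x\in A_i,\,y\in A_j}\pi(x)P(x,y).$$

**Theorem 3.3** [12, Theorem 4.2] $\mathrm{Gap}(P)\ge\frac12\,\mathrm{Gap}(\bar P)\,\min_i\mathrm{Gap}(P_i)$.

### 3.3. Mountain climbing

Two climbers on opposite sides of a mountain range can reach the summit while keeping the same altitude [6, 14]. We include the standard parity proof of the discrete version.

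**Lemma 3.4** *Let $H\ge1$. Let $f_0,\dots,f_p$ and $g_0,\dots,g_q$ take values in $\{0,\dots,H\}$ and have increments in $\{0,\pm1\}$. Suppose $f_0=g_0=0$ and $f_p=g_q=H$. Then there is a sequence of pairs $(i,j)$ with $f_i=g_j$, leading from $(0,0)$ to $(p,q)$, in which each coordinate changes by at most one at each step.*

**Proof.** One climber can cross a level stretch while the other waits, so we may assume that all increments are $\pm1$. Form a graph on the pairs with $f_i=g_j$, joining two pairs when both coordinates differ by exactly one.

If $i$ has $u$ higher and $d$ lower neighbors, and $j$ has $u'$ and $d'$, then $(i,j)$ has degree $uu'+dd'$. This is even when $i$ and $j$ are both interior, since then $u+d=u'+d'=2$. If exactly one is an endpoint, the altitude is $0$ or $H$, and the degree is $2$. The remaining vertices, $(0,0)$ and $(p,q)$, have degree $1$. They therefore lie in the same component. ∎

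## 4. Decomposition of $\mathcal S$

We partition $\mathcal S$ into $\mathcal S_1,\dots,\mathcal S_n$. Let $P_H$ be the restriction to $\mathcal S_H$, and let $\pi_H=\pi(\cdot\mid\mathcal S_H)$.

### 4.1. Restriction: Mixing on $\mathcal S_H$

**Theorem 4.1** *For every wall and every $H$, we have $1/\mathrm{Gap}(P_H)\le64(N+1)^8\Lambda^3$.*

**Proof.** We construct a path between distinct walks $\eta,\eta'\in\mathcal S_H$. Write $\eta[x,y]$ for the part of $\eta$ between $x$ and $y$. Parts whose ends have equal heights can be concatenated.

*Matching the heights.* Choose summits $m,m'$ with $\eta_m=\eta'_{m'}=H$. Apply Lemma 3.4 to the parts before the summits, and then to the reversed parts after them. After discarding idle steps we obtain pairs $(X_t,X'_t)$, $0\le t\le T$, leading from $(0,0)$ to $(N,N)$, with
$$\eta_{X_t}=\eta'_{X'_t}.$$
Both coordinates change by $\pm1$ at every step. There is a time $t_0$ such that $X_t\le m$ and $X'_t\le m'$ for $t\le t_0$, while $X_t\ge m$ and $X'_t\ge m'$ for $t\ge t_0$.

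It follows that, whenever $p,q\in[0,T]$ and $X'_p\le X'_q$,
$$\eta[0,X_p]\ \eta'[X'_p,X'_q]\ \eta[X_q,N]\quad\text{has height exactly }H. \tag{1}$$
Indeed, the first part contains a summit if $p\ge t_0$, the last does if $q\le t_0$, and otherwise the middle one does. The same holds with the two walks interchanged.

*Matching the lengths.* Extend the sequences to all integers $t$ by $X_{t+T}=X_t+N$ and $X'_{t+T}=X'_t+N$. Since $\eta_x\equiv x\pmod 2$, the offset
$$\Delta_t=(X'_t-X_t)/2$$
is an integer. It is periodic and has increments in $\{0,\pm1\}$. It is not constant, because $\Delta_0=0$ and $\eta\ne\eta'$.

Let $\Delta$ have a maximum at $t_+$ and a minimum at $t_-\in(t_+,t_++T)$. Apply Lemma 3.4 to $\Delta_{t_+}-\Delta$, read backward from $t_+$ to $t_--T$ and forward from $t_+$ to $t_-$. We obtain pairs $(s,t)$ leading from $(t_+,t_+)$ to $(t_--T,t_-)$, with
$$s\le t\le s+T\qquad\text{and}\qquad\Delta_s=\Delta_t .$$
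The length $\ell=X_t-X_s=X'_t-X'_s$ goes from $0$ to $N$ and changes by at most $2$ at each step. Stop at the first pair with $\ell\ge N-1$, and start at the last earlier pair with $\ell\le1$. All the retained pairs have $0\le\ell\le N$.

*The spliced walks.* Translate a retained pair by a multiple of $T$ so that $0\le s\le T$, and define
$$\xi=\begin{cases}\eta[0,X_s]\ \eta'[X'_s,X'_t]\ \eta[X_t,N]&\text{if }t\le T,\\[2pt] \eta'[0,X'_{t-T}]\ \eta[X_{t-T},X_s]\ \eta'[X'_s,N]&\text{if }t\ge T.\end{cases}$$
When $s$ or $t$ is a multiple of $T$, the available definitions agree. Two consecutive pairs are covered by the same formula and translation, since $s$ and $t$ can pass a multiple of $T$ only by stopping at it.

In either case we can write
$$\xi=\zeta[0,x]\ \zeta'[x',x'+r]\ \zeta[x+r,N], \tag{2}$$
where $(\zeta,\zeta',r)$ is $(\eta,\eta',\ell)$ or $(\eta',\eta,N-\ell)$. So $\xi$ has length $N$, and $\xi\in\mathcal S_H$ by (1).

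If $r\le1$, then $\xi=\zeta$. If $r\ge N-1$, then $x,x'\in\{0,1\}$ have the same parity, so $x=x'$ and $\xi=\zeta'$. Hence our sequence of walks starts at $\eta$ and ends at $\eta'$.

Now consider two consecutive pairs. If $\Delta$ does not change, then at each junction the two cut points stay fixed or move in the same direction. This reassigns a step from one part to the next and leaves $\xi$ unchanged.

If $\Delta$ changes, then the cut points move in opposite directions at both junctions. After interchanging the two pairs if necessary, $(x,x',r)$ becomes $(x-1,x'+1,r)$. If $r=0$, the walk is unchanged. If $r\ge1$, both walks are extensions of
$$\sigma=\zeta[0,x-1]\ \zeta'[x'+1,x'+r]\ \zeta[x+r,N],$$
one at each junction. By (1), $\sigma$ has height $H$, so Lemma 2.1 joins the two walks inside $\mathcal S_H$.

Concatenate these paths and erase loops. For given $\eta,\eta'$ there are at most $2(N+1)^3$ possible walks $\sigma$, each with at most $2N$ extensions. The resulting path therefore has length at most $4(N+1)^4$.

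*The congestion.* We encode each pair by a complementary configuration, as Jerrum and Sinclair did for matchings [7]. The complement of (2) is
$$\bar\xi=\zeta'[0,x']\ \zeta[x,x+r]\ \zeta'[x'+r,N]\in\mathcal S_H .$$
Together $\xi$ and $\bar\xi$ visit each height as often as $\eta$ and $\eta'$ do. Thus
$$\pi_H(\eta)\pi_H(\eta')=\pi_H(\xi)\pi_H(\bar\xi).$$

Fix a transition $(\omega,\omega')$. By Lemma 2.1 it determines $\sigma$. For each pair $(\eta,\eta')$ whose path uses it, record which walk is $\zeta$, the numbers $x,x',r$, and the sign of $\zeta_x-\zeta_{x-1}$. There are at most $4(N+1)^3$ records.

The record determines $\xi=\sigma^{x-1,\zeta_x}$, and $\pi_H(\xi)\le\Lambda^2\pi_H(\omega)$. Given $\bar\xi$ as well, we recover $(\eta,\eta')$ by exchanging the middle parts again. Summing over records and over $\bar\xi$ gives
$$\sum\pi_H(\eta)\pi_H(\eta')\le4(N+1)^3\Lambda^2\pi_H(\omega).$$
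Since $P(\omega,\omega')\ge1/(4N\Lambda)$, Theorem 3.2 completes the proof. ∎

### 4.2. Projection: The height

An inversion changes the height by at most one, so $\bar P$ is a birth and death chain.

**Lemma 4.2** *For $1\le H<n$, we have $\bar P(H,H+1)\ge1/(4N^2\Lambda^3)$.*

**Proof.** Every $\eta\in\mathcal S_H$ has a valley, since $H<n$. Deleting the two steps of its first valley gives a walk $\sigma$ of height $H$. Let $m$ be the first summit of $\sigma$, and map $\eta$ to $\sigma^{m,H-1}$.

One inversion takes the image into $\mathcal S_{H+1}$. The image determines $\sigma$, so the map is at most $N$-to-one. It decreases weights by a factor of at most $\Lambda^2$. The images therefore have $\pi_H$-measure at least $1/(N\Lambda^2)$. ∎

**Theorem 4.3** *There is an absolute constant $C$ such that, for every wall and every $n\ge2$,*
$$R/2\le T_{\rm rel}\le Cn^{11}\Lambda^6R .$$

**Proof.** The set of walks of height at most $H$ can be left only from $\mathcal S_H$. Theorem 3.1 thus gives $T_{\rm rel}\ge R(H)/2$.

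For the upper bound, apply Theorem 3.2 to $\bar P$ with monotone paths. By Lemma 4.2,
$$\frac1{\mathrm{Gap}(\bar P)}\le n\max_{H<n}\frac{\pi(\text{height}\le H)\,\pi(\text{height}>H)}{\pi(\mathcal S_H)\bar P(H,H+1)}\le4nN^2\Lambda^3R .$$
Now combine Theorems 3.3 and 4.1. ∎

## 5. A combinatorial look at $\mathcal S_H$

### 5.1. The weight of $\mathcal S_H$

Let $W(H)=\sum_{\eta\in\mathcal S_H}w(\eta)$. It is convenient to work with
$$I(H)=-\log\frac{4W(H)}{\lambda^2}\qquad\text{and}\qquad M=N-1 .$$
For a real parameter $E$, define $v_h=v_h(E)$ by
$$v_{-1}=0,\qquad v_0=1,\qquad v_{h+1}+v_{h-1}=2e^{V(h)-E}v_h . \tag{3}$$
In particular $v_1=2e^{-E}/\lambda$. Call $E$ *admissible for $H$* if $v_1,\dots,v_{H+1}>0$, and in that case put
$$I_H(E)=ME+\log\frac{v_Hv_{H+1}}{v_1^2}.$$

**Lemma 5.1** *If $1\le H\le n$ and $E$ is admissible for $H$, then $I(H)\ge I_H(E)$. If $H<n$, there is an admissible value $E_H$ with $I(H)\le I_H(E_H)+\log3n$.*

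The generating function used below is classical [5]. So is its factorization into geometric laws, familiar from passage times of birth and death chains (see [4]).

**Proof.** Let $J_H$ be the symmetric tridiagonal matrix on $\{0,\dots,H\}$ with zero diagonal and $J_H(h,h+1)=\frac12\sqrt{\lambda_h\lambda_{h+1}}$. Put $\theta=e^{-E}$. Comparing recurrences gives
$$\det(\theta-J_H)=v_{H+1}\prod_{h=0}^H\frac{\lambda_h}2 . \tag{4}$$
By Sylvester's criterion, $E$ is admissible exactly when $\theta$ exceeds the largest eigenvalue of $J_H$. The spectrum is symmetric about zero, so this eigenvalue is the spectral radius.

Give each visit to $h$ the weight $\lambda_h/2\theta$. By Cramer's rule, the walks from $0$ to $H$ inside $\{0,\dots,H\}$, of all lengths, have total weight
$$\tfrac12\sqrt{\lambda_0\lambda_H}\,(\theta-J_H)^{-1}(0,H)=1/v_{H+1}.$$
Let $W_k(H)$ be the analogue of $W(H)$ for length $2k$. Splitting a staircase walk just before its first visit to $H$ gives
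$$\sum_kW_k(H)\,\theta^{-2k-1}=\frac1{v_Hv_{H+1}} .$$
Hence $p_k=v_Hv_{H+1}W_k(H)\theta^{-2k-1}$ is a probability distribution, and $I(H)=I_H(E)-\log p_n$. This proves the first claim.

By (4), $1/(v_Hv_{H+1})$ is a constant multiple of $\theta^{-2H-1}\prod_i(1-\theta_i^2/\theta^2)^{-1}$, where the $\theta_i$ are the positive eigenvalues of $J_H$ and $J_{H-1}$. Under $p$, therefore, $k-H$ is a sum of independent geometric variables. In particular $p$ is log-concave. The mean of $k-H$ varies continuously over $(0,\infty)$, so we can choose $E_H$ to make it $\mu=n-H$.

Apply Jensen's inequality to the concave piecewise linear extension of $\log p_k$. It shows that $-\log p_n$ is at most the entropy of $p$. Among laws on the nonnegative integers with mean $\mu$, the geometric has the largest entropy, which is at most $1+\log(\mu+1)\le\log3n$. ∎

To estimate the solution of (3), put $\kappa(t)=\operatorname{arccosh}(e^t)$ for $t\ge0$, and $\kappa(t)=0$ for $t<0$. Then
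$$\sqrt{2t}\le\kappa(t)\le\sqrt{2t}+t\qquad(t\ge0). \tag{5}$$
These bounds follow from $\cosh x\le e^{x^2/2}$ and $\kappa(t)=t+\log(1+\sqrt{1-e^{-2t}})$.

**Lemma 5.2** *Let $E$ be admissible for $H$.*

*(a) Let $k\le H+1$. Suppose $V(h)-E\le t_h$ for $1\le h<k$, where $t_h$ is nonincreasing. Then for $1\le j\le h\le k$,*
$$v_h\le(h-j+1)\,v_j\exp\sum_{i=j}^{h-1}\kappa(t_i).$$

*(b) If $4\le\ell\le H$, then $E\le\max_{H-\ell<h<H}V(h)+10/\ell^2$.*

**Proof.** (a) Write $\kappa_i=\kappa(t_i)$ and $y_i=v_{i+1}-e^{-\kappa_i}v_i$. By (3),
$$y_i\le e^{\kappa_i}\left(v_i-e^{-\kappa_i}v_{i-1}\right).$$
Thus $y_j\le e^{\kappa_j}v_j$. Also $y_i\le e^{\kappa_i}y_{i-1}$ for $i>j$, because $\kappa_i\le\kappa_{i-1}$. Now sum the inequalities $v_{i+1}-v_i\le y_i$.

(b) Multiply (3) by $g_h=\sin(\pi(H-h)/\ell)$ and sum over $H-\ell<h<H$. Since $v$ is positive, the left side is at least $2\cos(\pi/\ell)\sum g_hv_h$. Hence $e^{V(h)-E}\ge\cos(\pi/\ell)\ge e^{-10/\ell^2}$ for some $h$ in this range. ∎

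### 5.2. Upper bounds on the relaxation time

For $h\ge1$, let
$$D(h)=\max_{h\le i\le j\le n}\big(V(i)-V(j)\big).$$
This is the largest drop of the potential beyond $h$. It is nonnegative and nonincreasing.

**Lemma 5.3** *For every wall and $1\le H<n$,*
$$R(H)\le3n^4\exp\Big(2\sum_{h=1}^H\kappa(D(h))\Big).$$

**Proof.** Take $E=E_H$. Let $k\in[1,n+1]$ be the least integer such that $V(i)\ge E$ for all $k\le i\le n$. From $k$ onward, $v$ is convex as long as it is positive. For $1\le h<k$ we have $V(h)-E\le D(h)$.

Suppose first that $k\le H+1$ and $v_{H+1}\ge v_H$. Then $v$ is nondecreasing on $[H,n+1]$. So for $H<H'\le n$, the value $E$ is admissible for $H'$ and $I_{H'}(E)\ge I_H(E)$. Lemma 5.1 gives $W(H')\le3nW(H)$, and thus $R(H)\le3n^2$.

Otherwise either $k>H+1$, or convexity shows that $v$ is decreasing on $[k-1,H+1]$. Put $B=\exp\sum_{h=1}^H\kappa(D(h))$. In both cases Lemma 5.2(a), applied up to $\min(k,H+1)$, gives
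$$v_h\le nBv_j\qquad\text{for }1\le j\le h\le H+1.$$
By Lemma 5.1, $W(H')\le3n^3B^2W(H)$ for every $H'\le H$. Summing over $H'$ finishes the proof. ∎

**Theorem 5.4** *If $V$ is nondecreasing on $h\ge1$, then $T_{\rm rel}\le C\Lambda^6n^{15}$ for an absolute constant $C$. If $V$ has decay $(a,\alpha)$, then for some $C=C(a,\alpha)$,*
$$T_{\rm rel}\le C\Lambda^6n^{15}\times\begin{cases}1&\alpha>2,\\ n^{\sqrt{2a}}&\alpha=2,\\ \exp(Cn^\gamma)&0<\alpha<2.\end{cases}$$

**Proof.** By Theorem 4.3 it suffices to bound $R$. For a nondecreasing wall, $D=0$. For decay $(a,\alpha)$ we have $D(h)\le ah^{-\alpha}$, so by (5) the sum in Lemma 5.3 is bounded when $\alpha>2$.

For $\alpha\le2$, let $L=\lceil n^{2/(2+\alpha)}\rceil$ and replace $V(h)$ by $V(\min(h,L))$. This changes the weight of each walk by a factor of at most $\exp(aNL^{-\alpha})$. Applying Lemma 5.3 to the new wall gives
$$\log R\le\log3n^4+2aNL^{-\alpha}+2\sum_{h=1}^{L}\left(\sqrt{2a}\,h^{-\alpha/2}+ah^{-\alpha}\right).$$
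The last two terms total $\sqrt{2a}\log n+O(1)$ when $\alpha=2$, and $O(n^\gamma)$ when $\alpha<2$. ∎

## 6. Slow mixing

Throughout this section $0<\alpha\le2$ and $U(h)=ah^{-\alpha}$. Define
$$A_H(E)=ME+\sum_{h=1}^{H-1}\kappa(U(h)-E)+\sum_{h=1}^{H}\kappa(U(h)-E).$$
If $V(h)\le U(h)$ for $h\ge1$, then Lemmas 5.1 and 5.2(a) give, for $H<n$,
$$I(H)\le A_H(E_H)+\log3n^3 . \tag{6}$$
For $H\le(n-1)/2$ this implies the cruder bound
$$I(H)\le M\max(E_H,0)+2\sum_{h=1}^H\left(\sqrt{2U(h)}+U(h)\right)+\frac{2H^2}n+\log3n^3 . \tag{7}$$
Indeed, if $E_H=-y<0$, then by (5) the terms involving $y$ total at most $-(M-2H)y+2H\sqrt{2y}\le2H^2/n$.

### 6.1. A fixed wall

We cut a sequence of ever deeper wells into a power law. For each large $n$, the walk gains by moving from one of these wells to the next, but must cross a barrier to do so.

**Theorem 6.1** *Let $0<\alpha<2$. There is a potential $0\le V(h)\le h^{-\alpha}$ on $h\ge1$, independent of $n$, such that $T_{\rm rel}=\exp\Theta(n^\gamma)$ for every fixed $0<\lambda<2$.*

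**Proof.** Take $a=1$ and $\beta=1-\alpha/2$. We will choose an integer $Q\ge6$, and then $0<\delta\le1/Q$, depending only on $\alpha$. Set $V(h)=h^{-\alpha}$, except that
$$V(h)=\varepsilon_k:=\tfrac12Q^{-\alpha(k+1)}\qquad\text{for }Q^k\le h\le2Q^k,\quad k\ge1 .$$
The upper bound follows from Theorem 5.4. For the lower bound, let $L=Q^k$ be the largest power of $Q$ not exceeding $\delta n^{2/(2+\alpha)}$. Then $L^\beta=\Theta(n^\gamma)$ and $M/L^2\to0$.

Lemma 5.2(b) gives $E_{2L}\le\varepsilon_k+10/L^2$, and similarly at height $2QL$. Also $h^2/n\le h^\beta$ for $h\le QL$. So for large $n$, (7) gives
$$I(2L)\le M\varepsilon_k+C_1L^\beta,\qquad I(2QL)\le M\varepsilon_{k+1}+C_1(QL)^\beta,$$
where $C_1$ depends only on $\alpha$. Choose $Q$ with $Q^\beta\ge C_1+2$. We have
$$M(\varepsilon_k-\varepsilon_{k+1})\ge\tfrac12Q^{-\alpha}(1-Q^{-\alpha})\,\delta^{-1-\alpha/2}L^\beta,$$
so we can choose $\delta$ small enough that $I(2QL)\le M\varepsilon_k$.

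Now take $H=QL-1$ and $E=\varepsilon_k$. Then $V\ge E$ on $[1,H]$, and $v_1=2e^{-E}/\lambda\ge v_0$ for large $n$. Hence $v$ is nondecreasing on $[0,H+1]$, and $E$ is admissible.

On $(2L,H]$ we have $V-E\ge\varepsilon_k$. Put $\kappa=\kappa(\varepsilon_k)\ge(QL)^{-\alpha/2}$ and $y_h=v_{h+1}-e^{-\kappa}v_h$. By (3), $y_h\ge e^\kappa y_{h-1}$ on this interval, and $y_{2L}\ge(1-e^{-\kappa})v_1$. Since $v_{H+1}\ge v_H\ge y_{H-1}$, Lemma 5.1 gives
$$I(H)\ge M\varepsilon_k+2\kappa(QL-2L-2)-O(\log n)\ge M\varepsilon_k+(QL)^\beta-O(\log n).$$

Thus, for large $n$, $I(H)$ exceeds both $I(2L)$ and $I(2QL)$ by at least $L^\beta$. As $2L\le H<2QL$, we get $R(H)\ge\exp(L^\beta)$, and Theorem 4.3 applies. ∎

### 6.2. Power law walls

From now on $V(h)=U(h)$ for $h\ge1$. The competition is now between walks which stick to the axis and walks which escape its repulsive tail.

Let $\chi_h=\chi_h(E)$ satisfy the recurrence in (3) for $h\ge1$, with $\chi_0=0$ and $\chi_1=1$. This sequence does not depend on $\lambda$. The recurrence gives $v_h\chi_{h+1}-v_{h+1}\chi_h=1$. In particular, $\chi_1,\dots,\chi_{H+1}$ are positive when $E$ is admissible for $H$. Whenever they are positive, the same identity gives
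$$v_{h+1}=\chi_{h+1}(v_1-F_h)\quad(0\le h\le H),\qquad\text{where }F_h=F_h(E)=\sum_{j=1}^h\frac1{\chi_j\chi_{j+1}} . \tag{8}$$
In that range, lowering $E$ can only increase the $\chi_j$, by (4) applied to the wall shifted by one. So it can only decrease $F_h$.

**Lemma 6.2** *Let $1\le H\le n$ and $E\le V(H)$. Then $\chi_{h+1}\ge e^{\kappa(V(h)-E)}\chi_h$ for $1\le h\le H$. If moreover $F_H(E)\le(1-\frac1{4n})v_1(E)$, then*
$$I(H)\ge A_H(E)-\log16n^2 .$$

**Proof.** The numbers $\kappa_h=\kappa(V(h)-E)$ are nonincreasing, and
$$\chi_{h+1}=e^{\kappa_h}\chi_h+(e^{-\kappa_h}\chi_h-\chi_{h-1}).$$
By induction the bracket is nonnegative, which proves the first claim. Under the further hypothesis, (8) gives $v_h\ge\chi_hv_1/4n$ for $1\le h\le H+1$. Now use Lemma 5.1. ∎

Write $h(E)=(a/E)^{1/\alpha}$ for the height at which $U$ equals $E$. The next lemma tunes $\lambda$ so that staying near the axis costs $f$ per step.

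**Lemma 6.3** *Let $0<f\le\log2$ and $H=\lfloor h(f)\rfloor$, and suppose $1\le H<H^+\le n$. There is a $\lambda\in[1,4e^a]$ for which*
$$\log R\ge A_H(f)-\max\{Mf+\log n,\ I(H^+)\}-2\log n-C,$$
*where $C$ depends only on $a$.*

**Proof.** Choose $\lambda$ so that $v_1(f)=F_H(f)$. At $E=f$ the sequence $\chi$ is convex on $[0,H+1]$, so $\chi_j\ge j$ there. Hence $\frac12e^{f-a}=1/\chi_2\le F_H(f)\le1$, which gives $1\le\lambda\le4e^a$.

By (8), $v_0,\dots,v_H$ are positive and $v_{H+1}=0$. Therefore $\psi_h=v_h/\sqrt{\lambda_h}$ is an eigenvector of $J_H$ with eigenvalue $e^{-f}$. The sequence $v$ is convex on $[0,H+1]$, hence decreasing, so $\psi_0^2/\|\psi\|^2\ge1/(n\Lambda)$. Since $N$ is even, the spectral theorem gives
$$\sum_{H'\le H}W(H')=\frac\lambda2J_H^N(0,0)\ge\frac{\lambda e^{-Nf}}{2n\Lambda}.$$

At $E=f-1/n$ we have $F_H(E)\le F_H(f)=e^{-1/n}v_1(E)$. Lemma 6.2 gives $I(H)\ge A_H(f)-2-\log16n^2$. Finally, the walks of height greater than $H$ weigh at least $W(H^+)$. Substitute these three bounds into $R(H)$, noting that $\Lambda\le4e^{2a}$. ∎

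**Theorem 6.4** *Let $V(h)=ah^{-2}$ for $h\ge1$, where $a>0$. For all large $n$,*
$$n^{\sqrt{2a}-6}\le\max_{1\le\lambda\le4e^a}T_{\rm rel}\le n^{\sqrt{2a}+16}.$$

**Proof.** The upper bound follows from Theorem 5.4. For the lower bound, take $f=\sqrt{2a}\,(\log n)/M$ and $H^+=\lfloor\sqrt n\rfloor$ in Lemma 6.3. Then $H=\Theta(\sqrt{n/\log n})$, and by (5),
$$A_H(f)\ge Mf+2\sum_{h=1}^{H-1}\Big(\frac{\sqrt{2a}}h-\sqrt{2f}\Big)=(2\sqrt{2a}-o(1))\log n .$$
Lemma 5.2(b), with $\ell=\lfloor H^+/2\rfloor$, bounds $E_{H^+}$ above by $O(1/n)$. So (7) gives $I(H^+)\le(\sqrt{2a}+3)\log n+O(1)$. Therefore $\log R\ge(\sqrt{2a}-5-o(1))\log n$, and Theorem 4.3 applies. ∎

### 6.3. Mixing for $\alpha<2$: The leading constant

Put
$$q=\frac1\alpha-\frac12,\qquad b=2\sqrt2\,a^{1/\alpha}\int_0^1\sqrt{t^{-\alpha}-1}\,dt,\qquad K=b\,\gamma^q\Big(\frac2{qb}\Big)^\gamma .$$

**Theorem 6.5** *Let $V(h)=ah^{-\alpha}$ for $h\ge1$, where $a>0$ and $0<\alpha<2$. Then*
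$$\max_{1/n\le\lambda\le n}\log T_{\rm rel}=(K+o(1))\,n^\gamma .$$
*The same holds for the mixing time, and also when the maximum is restricted to $1\le\lambda\le4e^a$.*

**Proof.** Here $\Lambda\le ne^a$, so by Theorems 3.1 and 4.3 it suffices to estimate $\log R$. For $E>0$ define
$$\Phi(E)=2\int_0^{h(E)}\sqrt{2(U(h)-E)}\,dh=bE^{-q},\qquad\Psi(E)=ME+\Phi(E).$$
Note that $\sum_{h=1}^nU(h)=o(n^\gamma)$, because $\gamma>\max(0,1-\alpha)$. Using (5) and comparing sums with integrals, we find, uniformly in $E>0$,
$$2\sum_{h=1}^n\kappa(U(h)-E)\le\Phi(E)+o(n^\gamma), \tag{9}$$
$$A_H(E)\ge\Psi(E)-O(1)\qquad\text{if }H=\lfloor h(E)\rfloor\ge1 . \tag{10}$$

The convex function $\Psi$ has its minimum at $E_*=(qb/M)^{1/(1+q)}=\Theta(n^{\gamma-1})$. Put $f=E_*/\gamma$. Since $\gamma=q/(1+q)$, a calculation gives
$$Mf=\Psi(E_*),\qquad\Psi(f)-\Psi(E_*)=\Phi(f)=(K+o(1))n^\gamma . \tag{11}$$

*Lower bound.* Apply Lemma 6.3 with this $f$ and $H^+=\lfloor h(E_*)\rfloor=o(n)$. By (10) and (11), we need only show that $I(H^+)\le\Psi(E_*)+o(n^\gamma)$. By (6), it suffices to prove the same bound for $A_{H^+}(E)$, where $E=E_{H^+}$.

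Lemma 5.2(b), with $\ell=\lfloor(H^+)^{(2+\alpha)/4}\rfloor$, gives $E\le(1+o(1))E_*$. If $E\ge E_*$, the bound follows from (9).

For $E\le E_*$, define
$$G(E)=ME+2\int_0^{h(E_*)}\sqrt{2(U(h)-E)}\,dh .$$
This function is concave, with $G(E_*)=\Psi(E_*)$ and left derivative $\Psi'(E_*)=0$ at $E_*$. Hence $G\le\Psi(E_*)$. By (5),
$$A_{H^+}(E)\le G(E)+2H^+\max(-E,0)+o(n^\gamma).$$
This settles the case $E\ge0$. Strict concavity and scaling give $G'(0)=cM$, where $c>0$ depends only on $\alpha$. For $E<0$ and large $n$, therefore,
$$G(E)+2H^+|E|\le G(0)-(cM-2H^+)|E|\le\Psi(E_*).$$

*Upper bound.* We show that $\log R(H)\le\Phi(f)+o(n^\gamma)$, uniformly in $H$ and $\lambda$. Put $m=\lceil n^{\gamma/2}\rceil$. For $H<m$, Lemma 5.3 gives $\log R(H)\le O(m)$. So assume $H\ge m$, and let $E=E_H$.

Suppose $E\ge f$. By Lemmas 5.1 and 5.2(a) and by (9), every $H'\le H$ satisfies
$$I(H)-I(H')\le\Phi(E)+o(n^\gamma)\le\Phi(f)+o(n^\gamma).$$
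Summing over $H'$ bounds $R(H)$ as required.

Suppose instead that $E<f$. Fix $H<H'\le n$, and put $E'=\min(E-1/n,\,V(H'))$. We first check that Lemma 6.2 applies to $H'$ and $E'$. For large $n$ we have $V(m)\ge2f$, so the first part of that lemma gives
$$\chi_m(E')\ge\exp\big((m-1)\sqrt{V(m)}\big)\ge n^3 .$$
At $E'$ the sequence $\chi$ is nondecreasing up to $H'+1$, and $F_H\ge1/\chi_2$. Thus $F_{H'}-F_H\le n/(\chi_2\chi_m)\le n^{-2}F_H$ at $E'$. Also
$$F_H(E')\le F_H(E)<v_1(E)\le e^{-1/n}v_1(E').$$
Together these give $F_{H'}(E')\le(1-\frac1{4n})v_1(E')$ for large $n$. So Lemma 6.2 and (6) yield
$$I(H)-I(H')\le A_H(E)-A_{H'}(E')+O(\log n).$$

If $E'=E-1/n$, then $A_{H'}(E')\ge A_H(E)-2$, and the right side is at most $O(\log n)$. Otherwise $0<E'=V(H')<E<f$. By (9) and (10), the right side is then at most $\Psi(E)-\Psi(E')+o(n^\gamma)$. The difference $\Psi(E)-\Psi(E')$ is nonpositive if $E\le E_*$, and is at most $\Psi(f)-\Psi(E_*)=\Phi(f)$ if $E>E_*$.

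Summing over $H'>H$ again gives $\log R(H)\le\Phi(f)+o(n^\gamma)$. With (11), this proves the theorem. ∎

## References

[1] P. Caputo, F. Martinelli and F. L. Toninelli. On the approach to equilibrium for a polymer with adsorption and repulsion. *Electron. J. Probab.* 13, 2008.

[2] A. Caraceni and A. Stauffer. Polynomial mixing time of edge flips on quadrangulations. arXiv:1809.05092.

[3] P. Collet, F. Dunlop and T. Huillet. Wetting transitions for a random line in long-range potential. arXiv:1411.5130.

[4] J. A. Fill. The passage time distribution for a birth-and-death chain: strong stationary duality gives a first stochastic proof. *J. Theoret. Probab.* 22, 2009.

[5] P. Flajolet. Combinatorial aspects of continued fractions. *Discrete Math.* 32, 1980.

[6] J. E. Goodman, J. Pach and C. K. Yap. Mountain climbing, ladder moving, and the ring-width of a polygon. *Amer. Math. Monthly* 96, 1989.

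[7] M. Jerrum and A. Sinclair. Approximating the permanent. *SIAM J. Comput.* 18, 1989.

[8] D. M. Kroll and R. Lipowsky. Universality classes for the critical wetting transition in two dimensions. *Phys. Rev. B* 28, 1983.

[9] H. Lacoin and A. Teixeira. A mathematical perspective on metastable wetting. arXiv:1312.7732.

[10] H. Lacoin and S. Yang. Metastability for expanding bubbles on a sticky substrate. arXiv:2007.07832.

[11] D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. American Mathematical Society, 2017.

[12] R. A. Martin and D. Randall. Sampling adsorbing staircase walks using a new Markov chain decomposition method. *Proc. 41st IEEE Symposium on Foundations of Computer Science*, 2000.

[13] A. Sinclair. Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combin. Probab. Comput.* 1, 1992.

[14] J. V. Whittaker. A mountain-climbing problem. *Canad. J. Math.* 18, 1966.

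[15] D. B. Wilson. Mixing times of lozenge tiling and card shuffling Markov chains. *Ann. Appl. Probab.* 14, 2004.
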